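\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mle}{\widehat{\theta}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\se}{\mathrm{se}}

\begin{document}

\title{Epistemic confidence, relevant subsets and a sample-size threshold in
regression with normal covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence level is epistemic if it can serve as a betting price for the
observed interval, which requires the absence of relevant subsets. Pawitan, Lee
and Lee (2021) argued that using the full likelihood secures this property. We
determine how far this holds in normal linear regression with $n$ observations
and $p$ coefficients. The covariates are fixed or jointly centred normal with a
given distribution, and the coefficient of interest belongs to a random
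covariate. With known error variance, the usual interval has no relevant subset
if and only if $n\ge 2p-1$. With unknown variance, the $t$-interval has no
negatively biased relevant subset if and only if $n\ge 2p-1$. Below this
threshold, explicit subsets bring the conditional coverage of either interval
arbitrarily close to zero, or to one, for all parameter values at once. For known
variance, we also show that below the threshold every interval with level above
$1/2$ given the design has a relevant subset. If in addition only one covariate
is random, we find the sharp constant in a logarithmic widening that removes the
negative bias.
\end{abstract}

\section{Introduction}

Suppose we fit a normal linear model with $p$ coefficients to $n$ observations
and report the interval
\[
\CI=[\mle_1-q\,\se,\ \mle_1+q\,\se]
\]
for the first coefficient, with $q$ chosen to give coverage probability
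$\gamma$. Can we use $\gamma$ as the price of a bet on \emph{this} interval? The
price is open to attack if there is a relevant subset, that is, an observable
event given which the coverage stays away from $\gamma$, on the same side, for
every value of the parameter. Pawitan, Lee and Lee (2021), hereafter PLL, link
such subsets to the Dutch Book and call confidence \emph{epistemic} when there
are none. Their main theorem asserts that, under mild conditions, confidence
based on the full likelihood has no relevant subset. They apply it to inference
given a maximal ancillary, and state that it extends to bounded regions for
several parameters.

Regression with known variance looks like an ideal case for this theory. The
design is ancillary, the least-squares estimate is sufficient given the design,
the likelihood is exactly normal and the implied prior is constant. For a fixed
design there is indeed no relevant subset. For unknown variance, Buehler and
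Feddersen (1963) and Brown (1967) found subsets on which the $t$-interval covers
too often, but Robinson (1976) proved that there are none on which it covers too
rarely. Since the distribution of an ancillary does not enter the likelihood, one
would expect the same conclusions when the covariates are drawn at random.

We show that, for normal covariates, \emph{these conclusions hold exactly when
$n\ge 2p-1$}. Take an intercept and ten independent standard normal covariates.
With 21 observations, no subset of the sample space pushes the coverage of the
95\% $t$-interval for a slope uniformly below 95\%. With 20 observations there is
an event, defined by two conditions on the usual regression output, given which
the coverage is below 1\% whatever the coefficients and the variance. The event
is rare, but anyone can see when it has occurred.

The closest earlier results are the ancillarity paradox of Brown (1990) and its
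version for confidence estimation by Wang (1999). They show that a random design
can make a standard procedure inadmissible. They do not give a bias in
conditional coverage that is uniform in the parameter; we return to the
comparison in Section~4.

The plan is as follows. We first give a tail condition that rules out relevant
subsets in any location model. We then prove the threshold for regression, and
ask what a different interval can achieve below it. The examples show that the
exponent in the tail condition cannot be lowered, and that the theorem of PLL
needs a further hypothesis even for a scalar parameter. The theorems are proved
in the Appendix.

\section{Main theory}

\subsection{Relevant subsets}

Let $\CI(y)$ be a region for $\theta$ with a measurable graph, and let
$0<\gamma<1$. We regard an interval for one coordinate as a region that leaves
the other coordinates free. Following Buehler (1959), an event $R$ with
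$P_\theta(R)>0$ for all $\theta$ is a \emph{negatively biased relevant subset}
if, for some $\epsilon>0$,
\begin{equation}\label{eq:neg}
P_\theta(\theta\in\CI\mid R)\le\gamma-\epsilon\quad\text{for all }\theta.
\end{equation}
It is \emph{positively biased} if instead this probability is at least
$\gamma+\epsilon$ for all $\theta$. An unknown variance counts as part of the
parameter. Negative bias is the more serious defect, since the stated confidence
is then too high.

\subsection{Confidence in location models}

By a location model we mean data $Y=(T,A)$, with $T$ and $\theta$ in
$\mathbb{R}^p$, such that the joint distribution of $U\equiv T-\theta$ and $A$ is
free of $\theta$, and $U$ given $A=a$ has a density $f_a$. In the terminology of
PLL, $A$ is a maximal ancillary and the implied prior is constant. The full
confidence density is therefore the normalized likelihood
\[
c_f(\theta;y)=f_a(t-\theta),
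\]
and the confidence of an observed region is
$\int_{\CI(y)}c_f(\theta;y)\,d\theta$. For a region that shifts with $t$, this
equals the coverage probability given $A=a$.

\begin{theorem}\label{th:tail}
Suppose a location model satisfies
\begin{equation}\label{eq:tail}
\liminf_{r\to\infty}\ r^p\,P(\|U\|>r)<\infty.
\end{equation}
Then a region whose confidence is at least $\gamma$ for all $y$ has no negatively
biased relevant subset. A region whose confidence equals $\gamma$ for all $y$ has
no relevant subset of either sign.
\end{theorem}

The proof is in Appendix A1. For a scalar location parameter, results of this
kind go back to Buehler (1959) and Robinson (1979), and integrating against
increasingly flat priors is the standard method. What we need is the exponent
$p$, including the boundary case where the $p$th moment is infinite.

The probability in (\ref{eq:tail}) is \emph{marginal}, so it involves the
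distribution of the ancillary. No condition of this type appears in Theorem~1 of
PLL. Their proof uses a lemma asserting that every countable partition of a
relevant subset contains a relevant cell. The argument produces, for each
$\theta$, a cell whose coverage is biased at that $\theta$, but the cell can
change with $\theta$. Example~1 below shows that both the lemma and the theorem
fail as stated.

\subsection{The design as an ancillary statistic}

Consider the model
\begin{equation}\label{eq:model}
y=X\theta+\sigma e,\qquad e\sim N(0,I_n),\qquad X=(X_r,X_f),
\end{equation}
where $\theta\in\mathbb{R}^p$ and $e$ is independent of $X$. The block $X_r$ has
$m\ge1$ columns, and its rows are iid $N(0,\Sigma)$ for a given positive definite
$\Sigma$. The block $X_f$ is fixed and has full column rank $p-m$; it may contain
an intercept, or be absent. We assume $n\ge p$ if $\sigma$ is known, and $n>p$
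otherwise. For known $\sigma$ this is a location model, in which $T=\mle$ is the
least-squares estimate and $A$ consists of $X$ and the residual vector.

Write $X=(x,W)$, where $x$ is the first column, and let $H$ be the orthogonal
projection onto the column space of $W$. We choose the units of $x$ so that its
entries have variance one given $W$. Put
\[
S=\frac{1}{\|(I-H)x\|},\qquad \se=\widehat\sigma S,
\]
where $\widehat\sigma=\sigma$ if $\sigma$ is known, and $\widehat\sigma^2$ is the
residual mean square otherwise. The \emph{usual interval} is
$\mle_1\pm q\,\se$, where $q$ is the $(1+\gamma)/2$ quantile of the normal or the
$t_{n-p}$ distribution, respectively. For $\delta>0$ and a bounded interval $J$
of positive length, define
\begin{equation}\label{eq:R}
R(\delta,J)=\bigl\{\|Hy\|\le\delta\,\se,\ \ \mle_1/\se\in J\bigr\}.
\end{equation}
Here $\|Hy\|^2$ is the sum of squares fitted by the other covariates, and
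$\mle_1/\se$ is the usual test statistic. The idea of selecting on a quantity
that is small relative to a standard error is due to Buehler and Feddersen
(1963).

\begin{theorem}\label{th:main}
Consider model (\ref{eq:model}) and any level $0<\gamma<1$.
\begin{itemize}
\item[(a)] Let $n\ge2p-1$. If $\sigma$ is known, the usual interval has no
relevant subset, and neither has any other region whose confidence is always
$\gamma$. If $\sigma$ is unknown, the usual interval has no negatively biased
relevant subset.
\item[(b)] Let $n\le2p-2$, with $\sigma$ known or unknown. Then $R(\delta,J)$ has
positive probability for all parameter values, and for every $J$ and $\eta>0$,
\begin{equation}\label{eq:null}
\lim_{\delta\to0}\ \sup_{\theta,\sigma}\
P_{\theta,\sigma}\bigl(|\theta_1|>\eta\,\se\bigm|R(\delta,J)\bigr)=0.
\end{equation}
Consequently, as $\delta\to0$, the coverage of the usual interval given
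$R(\delta,J)$ tends to zero for $J=[q+1,q+2]$ and to one for $J=[-q/2,q/2]$,
uniformly in $\theta$ and $\sigma$.
\end{itemize}
\end{theorem}

The proof is in Appendix A2. According to (\ref{eq:null}), a bettor who sees
$R(\delta,J)$ may act as if $\theta_1$ were negligible relative to its standard
error. The observed test statistic is then essentially the standardized
estimation error, so it reveals whether the interval covers.

A count of dimensions explains the threshold. Because $x$ is random, $Hy$
contains noise of size at least $|\theta_1|$ in each of $p-1$ directions, and no
choice of the other coefficients can cancel it. There are then two ways to get
$\|Hy\|\le\delta\,\se$. The noise may be smaller than usual by a factor $\delta$,
which costs a factor $\delta^{p-1}$ in probability. Or $(I-H)x$, which has
$n-p+1$ dimensions, may be smaller by that factor, which costs $\delta^{n-p+1}$.
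In the second case $\se$ is much larger than $|\theta_1|$. This case dominates
when $n<2p-2$. At $n=2p-2$ the intermediate scales give the same conclusion, by a
logarithmic factor.

For known $\sigma$, the confidence ellipsoid for $\theta$ lies inside a slab
$|\mle_1-\theta_1|\le q'\se$ for a constant $q'$. By (\ref{eq:null}), its
conditional coverage can also be brought uniformly close to zero. So the
extension to bounded regions stated by PLL holds in this model precisely when
$n\ge2p-1$.

\subsection{Other intervals}

One might hope to recover epistemic confidence by a better choice of interval. At
levels above $1/2$, this is impossible if the level is to hold given the
ancillary.

\begin{theorem}\label{th:all}
In model (\ref{eq:model}), let $\sigma$ be known, $n\le2p-2$ and
$1/2<\gamma<1$. Let $\CI$ be any interval for $\theta_1$ such that
$P_\theta(\theta_1\in\CI\mid X)\ge\gamma$ for all $\theta$ and all $X$ of full
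rank. Then for every $\epsilon>0$ there is an event $R$ such that
\[
P_\theta(R)>0\quad\text{and}\quad
P_\theta(\theta_1\in\CI\mid R)\ge1-\epsilon\quad\text{for all }\theta.
\]
\end{theorem}

The interval need not be equivariant or based on the likelihood; see
Appendix~A3. A more modest aim is to avoid negative bias alone by enlarging the
interval, in the spirit of M\"uller and Norets (2016). Theorem~\ref{th:main}(b)
holds for every $q$, so no constant critical value will do. The critical value
has to grow as the design becomes collinear, and the next result says how fast.

\begin{theorem}\label{th:wide}
In model (\ref{eq:model}), let $\sigma$ be known, $m=1$ and $n\le2p-2$. For
$\kappa\ge0$, consider the interval $\mle_1\pm q_\kappa(S)\,\se$, where
\[
q_\kappa(S)^2=q^2+\kappa\log(1+S^2),\qquad\text{and put}\qquad
\kappa^*=\frac{(2p-2-n)^2}{4(p-1)}.
\]
\begin{itemize}
\item[(a)] If $\kappa<\kappa^*$, then for every $\epsilon>0$ there is an event of
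positive probability given which the coverage is at most $\epsilon$ for all
$\theta$.
\item[(b)] If $\kappa>\kappa^*$, there is no negatively biased relevant subset at
level $\gamma$.
\end{itemize}
\end{theorem}

The proof is in Appendix A4.

\section{Examples}

The examples use Theorem~\ref{th:tail} outside regression. From here on,
$f\lesssim g$ means that $f$ is at most a constant times $g$. The constant never
depends on the unknown parameter or on a quantity that is being sent to a limit.

\subsection{A simple model}

\noindent\textbf{Example 1.} As in Cox (1958), a measuring instrument is chosen
at random and its precision is recorded. Let $T\mid A\sim N(\theta,A^2I_p)$, with
$P(A>u)=u^{-s}$ for $u\ge1$ and some $s>0$. The ball $\|\theta-T\|\le qA$ has
confidence and conditional coverage $\gamma=P(\chi^2_p\le q^2)$. If $s\ge p$,
then (\ref{eq:tail}) holds and there is no relevant subset.

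Now let $s<p$ and $R=\{\|T\|\le\delta A\}$, with $\delta<\min(q,1)$. On $R$ the
ball covers whenever $\lambda\equiv\|\theta\|/A\le q-\delta$, which is certain if
$\theta=0$. For $\theta\ne0$, the density of $\lambda$ given $R$ is proportional
to $\lambda^{s-1}h_\delta(\lambda)$ on $(0,\|\theta\|)$. Here
$h_\delta(\lambda)=\delta^{-p}P(\|\lambda v+N\|\le\delta)$, where $v$ is a unit
vector and $N\sim N(0,I_p)$. Removing the truncation can only make $\lambda$
stochastically larger, so for all $\theta$,
\[
P_\theta(\theta\in\CI\mid R)\ \ge\
\frac{\int_0^{q-\delta}\lambda^{s-1}h_\delta(\lambda)\,d\lambda}
     {\int_0^{\infty}\lambda^{s-1}h_\delta(\lambda)\,d\lambda}.
\]
As $\delta\to0$, $h_\delta(\lambda)$ tends to a multiple of $e^{-\lambda^2/2}$
and is dominated by a multiple of $e^{-\lambda^2/4}$. The right side therefore
tends to $P(\chi^2_s\le q^2)>\gamma$, and $R$ is relevant for small $\delta$. So
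\emph{the exponent in (\ref{eq:tail}) cannot be lowered in any dimension}.

For $p=1$, the quantiles of $T$ are strictly increasing in $\theta$, the implied
prior is constant and the endpoints $T\pm qA$ are continuous in the data.
Conditions R1--R4 of PLL thus hold, while the conclusion of their Theorem~1 fails
for $s<1$. Their lemma fails too: no cell $R\cap\{j\le A<j+1\}$ is relevant,
because (\ref{eq:tail}) holds given $j\le A<j+1$. $\Box$

\subsection{Location family}

Let $y_i=\theta+e_i$ be an iid sample with a known error density. Take $T=y_1$,
and let $A$ be the vector of differences $y_i-y_1$. By Theorem~\ref{th:tail}, the
conditional intervals of Fisher (1934) have no relevant subset whenever
$P(|e_1|>r)=O(1/r)$. This confirms the claim of PLL for the normal and Cauchy
densities. It does not extend to all densities.\vspace{.1in}

\noindent\textbf{Example 2.} Take two observations with Student errors on
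$\nu<1$ degrees of freedom. The confidence density is symmetric about $\bar y$.
The interval from $\bar y$ to the 0.95 confidence quantile thus has confidence
and exact coverage 0.45. For $K\ge8$, let $R=\{y_2\ge K\max(|y_1|,1)\}$. On $R$
we have $\bar y\ge y_2/4\ge2$, so coverage requires $\theta\ge2$ and
$|y_1|\le4\theta/K\le\theta/2$. For $\theta\ge2$,
\[
P_\theta(|y_1|\le4\theta/K)\lesssim K^{-1}\theta^{-\nu},\qquad
P_\theta(R)\ge P(|e_1|\le1,\ e_2\ge2K\theta)\gtrsim(K\theta)^{-\nu}.
\]
The coverage given $R$ is therefore $O(K^{\nu-1})$ uniformly in $\theta$, and
tends to zero as $K\to\infty$. For two observations, the Cauchy distribution is
exactly the boundary within the Student family. $\Box$

\subsection{Curved exponential family}

\noindent\textbf{Example 3.} PLL obtain the implied prior $1/\theta$ for an iid
sample from $N(\theta,\theta^2)$, $\theta>0$. This is a location model in
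$\log\theta$, with $T=\log\|y\|$ and $A=y/\|y\|$, and their prior is constant on
that scale. Since $\log\|y/\theta\|$ has a finite mean, Theorem~\ref{th:tail}
shows that the confidence in this example is epistemic. $\Box$

\section{Discussion}

Whether confidence is epistemic cannot be read from the likelihood, or even from
the whole model conditional on the observed ancillary. For known variance and
$n\le2p-2$, a fixed and a random design can give the same data, the same
likelihood and the same interval. The first experiment has no relevant subset. In
the second, a bettor who waits for a particular event is almost certain to win.

Exact intervals with relevant subsets have long been known. Robinson (1975)
constructed special families for the purpose, and Stone (1976) obtained strong
inconsistencies from uniform priors on non-amenable groups. For known variance
our group consists of translations, and it is amenable. In that setting Hooper
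(1984) showed that conditional invariant regions admit no super-relevant bets,
meaning bets whose expected gain is bounded away from zero. There is no conflict,
because the probabilities of our subsets are not bounded away from zero. For the
same reason, our results concern the interpretation of an observed interval, and
do not suggest that regression intervals often mislead in practice.

Brown (1990) showed that the least-squares intercept, although admissible for a
fixed design, can be inadmissible when the covariates are normal. Wang (1999)
showed that, with random predictors and more than five slopes, the constant
$\gamma$ is an inadmissible estimate of the coverage indicator. We owe to them
the idea that averaging over the design can undo a property that holds for each
design. Theorem~\ref{th:main} shows that relevant subsets behave differently.
With known variance they are absent in every dimension once $n\ge2p-1$, and with
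one observation fewer they produce the largest possible bias. The role of moments
in Examples~1 and~2 has a parallel in the admissibility of invariant procedures
(Perng, 1970).

We have treated the distribution of the design as given. In
Theorem~\ref{th:main}(b) the bettor needs only a lower bound on the variance of
$x$ given $W$, since a larger variance has the same effect as a smaller $\delta$.
We have not settled the case where $\Sigma$ is completely unknown. Nor have we
settled Theorem~\ref{th:all} for intervals with only marginal coverage, or
Theorem~\ref{th:wide} for $m>1$ or for $\kappa=\kappa^*>0$.

\section*{References}

\begin{description}
\item \textsc{Brown L.D.} (1967). The conditional level of Student's $t$ test.
\emph{Annals of Mathematical Statistics}, \textbf{38}, 1068--1071.
\item \textsc{Brown L.D.} (1990). An ancillarity paradox which appears in
multiple linear regression. \emph{Annals of Statistics}, \textbf{18}, 471--493.
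\item \textsc{Buehler R.J.} (1959). Some validity criteria for statistical
inferences. \emph{Annals of Mathematical Statistics}, \textbf{30}, 845--863.
\item \textsc{Buehler R.J. and Feddersen A.P.} (1963). Note on a conditional
property of Student's $t$. \emph{Annals of Mathematical Statistics},
\textbf{34}, 1098--1100.
\item \textsc{Cox D.R.} (1958). Some problems connected with statistical
inference. \emph{Annals of Mathematical Statistics}, \textbf{29}, 357--372.
\item \textsc{Fisher R.A.} (1934). Two new properties of mathematical likelihood.
\emph{Proceedings of the Royal Society A}, \textbf{144}, 285--307.
\item \textsc{Hooper P.M.} (1984). A conditional property of invariant confidence
and prediction regions. \emph{Annals of Statistics}, \textbf{12}, 745--750.
\item \textsc{M\"uller U.K. and Norets A.} (2016). Credibility of confidence sets
in nonstandard econometric problems. \emph{Econometrica}, \textbf{84},
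2183--2213.
\item \textsc{Pawitan Y., Lee H. and Lee Y.} (2021). Epistemic confidence, the
Dutch Book and relevant subsets. arXiv:2104.14712. (All our statements about PLL
refer to this version.)
\item \textsc{Perng S.K.} (1970). Inadmissibility of various `good' statistical
procedures which are translation invariant. \emph{Annals of Mathematical
Statistics}, \textbf{41}, 1311--1321.
\item \textsc{Robinson G.K.} (1975). Some counterexamples to the theory of
confidence intervals. \emph{Biometrika}, \textbf{62}, 155--161.
\item \textsc{Robinson G.K.} (1976). Properties of Student's $t$ and of the
Behrens--Fisher solution to the two means problem. \emph{Annals of Statistics},
\textbf{4}, 963--971.
\item \textsc{Robinson G.K.} (1979). Conditional properties of statistical
procedures for location and scale parameters. \emph{Annals of Statistics},
\textbf{7}, 756--771.
\item \textsc{Stone M.} (1976). Strong inconsistency from uniform priors.
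\emph{Journal of the American Statistical Association}, \textbf{71}, 114--116.
\item \textsc{Wang H.} (1999). Brown's paradox in the estimated confidence
approach. \emph{Annals of Statistics}, \textbf{27}, 610--626.
\end{description}

\section*{Appendix}

\subsection*{A1. Proof of Theorem \ref{th:tail}}

Let $Q$ be the distribution of $A$, and put $\Lambda(dy)=dt\,Q(da)$. For any
function $h$ that is non-negative or absolutely integrable, Fubini's theorem
gives
\begin{equation}\label{eq:fubini}
\int E_\theta h(\theta,Y)\,d\theta
=\int\Bigl\{\int h(\theta,y)\,c_f(\theta;y)\,d\theta\Bigr\}\Lambda(dy).
\end{equation}
For an event $R$ and $\rho>0$, define
\[
\pi_\rho(\theta)=e^{-\|\theta\|/\rho},\qquad
M(\rho)=\int\pi_\rho(\theta)P_\theta(R)\,d\theta.
\]
Then $M$ is increasing, and $M(\rho)\le\int\pi_\rho=C_p\rho^p$ for a constant
$C_p$.

\begin{lemma}\label{lem:flat}
Suppose the confidence of $\CI(y)$ is always at least $\gamma$, and $R$ satisfies
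(\ref{eq:neg}). Let $\eta=\log(1+\epsilon/2)$. For every event $B$ determined by
$A$,
\[
\frac{\epsilon}{2}M(\rho)\le2C_p\rho^pP(B,\ \|U\|>\eta\rho)
+\int\pi_\rho(\theta)P_\theta(R\cap B^c,\ \theta\notin\CI)\,d\theta.
\]
\end{lemma}

\noindent\textbf{Proof.} Put $G=\gamma-I(\theta\in\CI)$. By (\ref{eq:neg}),
$\epsilon M(\rho)\le\int\pi_\rho(\theta)E_\theta(GI_R)\,d\theta$. Since
$G\le I(\theta\notin\CI)$, the contribution of $B^c$ is at most the last term in
the lemma. By (\ref{eq:fubini}) and the assumption on the confidence,
$\int E_\theta\{\pi_\rho(T)GI_{R\cap B}\}\,d\theta\le0$. As $|G|\le1$, the
contribution of $B$ is therefore at most
\[
\int E_\theta\bigl\{|\pi_\rho(\theta)-\pi_\rho(T)|\,I_{R\cap B}\bigr\}\,d\theta.
\]
Where $\|U\|\le\eta\rho$, the difference is at most
$(e^\eta-1)\pi_\rho(\theta)$, which contributes at most $\epsilon M(\rho)/2$.
Elsewhere, bound it by $\pi_\rho(\theta)+\pi_\rho(\theta+U)$, drop $I_R$ and
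integrate over $\theta$ with $(U,A)$ fixed. This gives the first term.
$\Box$\vspace{.1in}

\noindent\textbf{Proof of Theorem \ref{th:tail}.} Suppose $R$ is negatively
biased, and take $B$ to be the whole sample space. By Lemma~\ref{lem:flat} and
(\ref{eq:tail}), $M(\rho)$ is bounded along a sequence $\rho\to\infty$. Monotone
convergence gives $\int P_\theta(R)\,d\theta<\infty$. We may now apply
(\ref{eq:fubini}) to $GI_R$, and obtain the contradiction
\[
0<\epsilon\int P_\theta(R)\,d\theta\le\int E_\theta(GI_R)\,d\theta\le0.
\]
If the confidence equals $\gamma$, apply this result also to the complement of
$\CI$ at level $1-\gamma$. That excludes positive bias. $\Box$

\subsection*{A2. Proof of Theorem \ref{th:main}}

We begin with facts that are also used in A3 and A4. Put
\[
d=p-1,\qquad s=n-p+1,
\]
so that $n\ge2p-1$ means $s\ge p$, and $n\le2p-2$ means $s\le d$. Let
$\tilde x=(I-H)x$, $Z=S\tilde x'e$ and $V=\widehat\sigma/\sigma$; thus $V=1$ when
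$\sigma$ is known. The partial regression formula $\mle_1=S^2\tilde x'y$ gives
\[
\mle_1-\theta_1=\sigma SZ,\qquad \mle_1/\se=\theta_1/\se+Z/V.
\]

Take $\sigma=1$ and condition on $W$, which has rank $d$ almost surely. Then
$x-E(x\mid W)$ and $e$ are independent standard normal vectors, and $E(x\mid W)$
lies in the column space of $W$. We identify that space isometrically with
$\mathbb{R}^d$. Projections of the two vectors onto this space and onto its
complement are independent. It follows that $S$, $Z$, $V$ and $(Hx,He)$ are
independent, with $S^{-2}\sim\chi^2_s$ and $Z\sim N(0,1)$. For unknown variance,
$(n-p)V^2\sim\chi^2_{n-p}$. Moreover,
\[
Hy=\omega(\zeta+N),\qquad \omega=(1+\theta_1^2)^{1/2},\qquad
\zeta=\mu/\omega,\qquad \mu=E(y\mid W),
\]
where $N\sim N(0,I_d)$.

The density $f_S(u)$ of $S$ is proportional to $u^{-s-1}e^{-1/(2u^2)}$. Hence
\begin{equation}\label{eq:S}
f_S(u)\lesssim u^{-s-1}\quad(u>0),\qquad
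P(u\le S\le2u)\gtrsim u^{-s}\quad(u\ge1).
\end{equation}
Since $\|z-\zeta\|^2\ge\|\zeta\|^2/2-1$ whenever $\|z\|\le1$, we also have
\begin{equation}\label{eq:ball}
P(\|\zeta+N\|\le r)\lesssim r^de^{-\|\zeta\|^2/4}\quad(0<r\le1).
\end{equation}

\noindent\textbf{Proof of part (a).} Let $\sigma=1$, and split $U=\mle-\theta$
into $(U_r,U_f)$ according to the blocks of $X$. By (\ref{eq:S}),
$P(|SZ|>r)\lesssim r^{-s}E|Z|^s$. The same argument applies to each random
column, so $P(\|U_r\|>r)\lesssim r^{-s}$. If $X_f$ is present,
\[
U_f=(X_f'X_f)^{-1}(X_f'e-X_f'X_rU_r).
\]
Now $U_r$ depends only on the components of $X_r$ and $e$ orthogonal to $X_f$, so
it is independent of $X_f'X_r$ and $X_f'e$. Thus $\|U\|\le D(1+\|U_r\|)$, where
$D$ is independent of $U_r$ and has all moments. It follows that
$P(\|U\|>r)\lesssim r^{-s}$. Since $s\ge p$, Theorem~\ref{th:tail} settles the
case of known variance.

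For unknown variance we perturb the prior $d\sigma/\sigma$ by a small power, a
device from Robinson (1976). Suppose (\ref{eq:neg}) holds for all $\theta$ and
$\sigma$. Average the model over $\sigma$ with the density
$\alpha\sigma^{\alpha-1}$ on $(0,1)$, where $0<\alpha<1$. The result is a
location model in which $R$ still satisfies (\ref{eq:neg}). It also satisfies
(\ref{eq:tail}), because $\sigma\le1$.

In the averaged model, the density of $V$ given $A$ is proportional to
$v^{-\alpha}f_V(v)I(v>\widehat\sigma)$, where $f_V$ is the sampling density of
$V$. The confidence of the $t$-interval is $E\{2\Phi(qV)-1\mid A\}$. The
integrand is increasing in $V$, so removing the truncation gives the lower bound
\[
\frac{E[V^{-\alpha}\{2\Phi(qV)-1\}]}{E(V^{-\alpha})},
\]
with expectations taken under $f_V$. This bound is free of the data and tends to
$\gamma$ as $\alpha\to0$. For small $\alpha$ it exceeds $\gamma-\epsilon/2$,
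which contradicts Theorem~\ref{th:tail} at level $\gamma-\epsilon/2$.
$\Box$\vspace{.1in}

The next lemma makes precise the count of dimensions in Section~2.3.

\begin{lemma}\label{lem:delta}
If $1\le s\le d$, then
\[
\Delta(\delta)\equiv\sup_{\zeta\in\mathbb{R}^d}
\frac{\delta^{d-s}e^{-\|\zeta\|^2/8}}{E\{(\|\zeta+N\|+\delta)^{-s}\}}
\longrightarrow0\quad\text{as }\delta\to0.
\]
\end{lemma}

\noindent\textbf{Proof.} For $\delta\le1$, Jensen's inequality bounds the
denominator below by $(\|\zeta\|+\sqrt d+1)^{-s}$. This proves the result for
$s<d$. For $s=d$, it shows that the ratio tends to zero as
$\|\zeta\|\to\infty$, uniformly in $\delta\le1$. For $\|\zeta\|\le K$, the
denominator is at least
\[
(2\pi)^{-d/2}e^{-(K+1)^2/2}\int_{\|z\|\le1}(\|z\|+\delta)^{-d}\,dz,
\]
which tends to infinity as $\delta\to0$. $\Box$\vspace{.1in}

\noindent\textbf{Proof of part (b).} The events in (\ref{eq:null}) are unchanged
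when $y$, $\theta$ and $\sigma$ are rescaled together, so take $\sigma=1$. We may
assume $\delta\le\eta\le1$. The implied constants below depend only on $n$, $p$,
$J$ and $\eta$. Write $R=R(\delta,J)$.

We first bound the probability of $R\cap\{|\theta_1|>\eta\,\se\}$, which is empty
if $\theta_1=0$. Put
\[
\psi(\lambda)=E\{V^sI(\lambda+Z/V\in J)\},\qquad\text{so that}\qquad
\int\psi(\lambda)\,d\lambda=|J|\,E(V^s)<\infty.
\]
Given $V$, the density of $\se=SV$ at $u$ is $\lesssim V^su^{-s-1}$. For
$u<|\theta_1|/\eta$ we have $\delta u/\omega\le1$, so (\ref{eq:ball}) applies.
Using independence and then substituting $\lambda=\theta_1/u$, we get
\begin{align}
P_\theta(R,\ |\theta_1|>\eta\,\se\mid W)
&\lesssim e^{-\|\zeta\|^2/4}\int_0^{|\theta_1|/\eta}
 u^{-s-1}\Bigl(\frac{\delta u}{\omega}\Bigr)^d\psi(\theta_1/u)\,du\notag\\
&\le e^{-\|\zeta\|^2/4}\,\frac{\delta^d|\theta_1|^{d-s}}{\omega^d}
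 \int_{|\lambda|>\eta}|\lambda|^{s-d-1}\psi(\lambda)\,d\lambda\notag\\
&\lesssim\delta^d\omega^{-s}e^{-\|\zeta\|^2/4}.\label{eq:upper}
\end{align}
The last step uses $s\le d$ and $|\theta_1|\le\omega$.

For a lower bound on the probability of $R$, suppose that $1\le V\le2$ and
$S\ge\omega(\|\zeta+N\|+\delta)/\delta$. Then $\|Hy\|\le\delta\,\se$ and
$|\theta_1|\le\se$. Given such $(S,V,N)$, the condition $\mle_1/\se\in J$ asks
that $Z$ fall in an interval of length at least $|J|$ inside a fixed bounded set.
Its probability is bounded away from zero. So (\ref{eq:S}) gives
\[
P_\theta(R\mid W)\gtrsim\delta^s\omega^{-s}E\{(\|\zeta+N\|+\delta)^{-s}\}>0.
\]
Together with (\ref{eq:upper}), this yields
\[
P_\theta(R,\ |\theta_1|>\eta\,\se\mid W)\lesssim\Delta(\delta)\,P_\theta(R\mid W).
\]
Averaging over $W$ and applying Lemma~\ref{lem:delta} proves (\ref{eq:null}).

Finally, take $\eta=\min(1,q)/2$ and suppose $|\theta_1|\le\eta\,\se$. The usual
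interval then misses if $\mle_1/\se\in[q+1,q+2]$, and covers if
$|\mle_1/\se|\le q/2$. $\Box$

\subsection*{A3. Proof of Theorem \ref{th:all}}

Take $\sigma=1$, so that $\se=S$, and put $\eta=(2\gamma-1)/8$. Choose $K\ge1$
such that $P(|Z|>K-1)+P(\|He\|>K)\le2\eta$. For $\delta\le\eta$, define
\[
R=R(\delta,[-K,K])\cap\{S\ge2K/\delta\}\cap\{\CI\supseteq[-\eta S,\eta S]\}.
\]
We claim that $P_\theta(R\mid X)\ge4\eta$ whenever
\begin{equation}\label{eq:good}
S\ge2K/\delta,\qquad|\theta_1|\le\eta S,\qquad\|HX\theta\|\le\delta S/2.
\end{equation}

Fix such an $X$, let $b=(W'W)^{-1}W'x$, and put
$\theta^\pm=\theta+(\pm\eta S-\theta_1)(1,-b)$. Then
$\theta_1^\pm=\pm\eta S$, and
$X(\theta^\pm-\theta)=(\pm\eta S-\theta_1)\tilde x$ has norm at most $2\eta$.
Given $X$, the distributions of $y$ under $\theta$ and $\theta^\pm$ are thus
within $2\eta/\sqrt{2\pi}\le\eta$ in total variation. Under $\theta$, each of the
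points $\pm\eta S$ therefore lies in $\CI$ with probability at least
$\gamma-\eta$. As $\CI$ is an interval, it contains $[-\eta S,\eta S]$ with
probability at least $2\gamma-1-2\eta=6\eta$. The other conditions in $R$ follow
from (\ref{eq:good}) when $|Z|\le K-1$ and $\|He\|\le K$. This proves the claim.

Given $W$, the variable $S$ is unbounded and independent of $HX\theta$. So
(\ref{eq:good}) has positive probability, and $P_\theta(R)>0$ for every $\theta$.

On $R$, the interval can miss only if $|\theta_1|>\eta S\ge2K\eta/\delta$. We may
therefore assume $|\theta_1|>2K\eta/\delta$, and in particular $|\theta_1|>1$.
Given $W$, we have $HX\theta=\theta_1(\zeta'+N')$, where $\zeta'=\mu/\theta_1$
and $N'\sim N(0,I_d)$ is independent of $S$. All three conditions in
(\ref{eq:good}) hold if
\[
S\ge\frac{2|\theta_1|}{\eta\delta}(\|\zeta'+N'\|+\delta).
\]
The claim and (\ref{eq:S}) now give
\[
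P_\theta(R\mid W)\gtrsim\delta^s|\theta_1|^{-s}E\{(\|\zeta'+N'\|+\delta)^{-s}\}.
\]
On the other hand, $\|\zeta\|^2\ge\|\zeta'\|^2/2$, so (\ref{eq:upper}) gives
\[
P_\theta(R,\ \theta_1\notin\CI\mid W)\lesssim
\delta^d|\theta_1|^{-s}e^{-\|\zeta'\|^2/8}.
\]
Comparing the two bounds and averaging over $W$, we obtain
$P_\theta(\theta_1\notin\CI\mid R)\lesssim\Delta(\delta)$ for all $\theta$.
Lemma~\ref{lem:delta} completes the proof. $\Box$

\subsection*{A4. Proof of Theorem \ref{th:wide}}

Take $\sigma=1$. Since $m=1$, the matrix $W$ is fixed. Note that
$\kappa^*=(d-s)^2/(4d)$.\vspace{.1in}

\noindent\textbf{Proof of part (a).} Here $\kappa^*>0$, so $s<d$. Put
$\beta=(d+s)/(2d)<1$, which satisfies
\[
s+(1-\beta)d=\beta d,\qquad\beta^2d=s+\kappa^*.
\]
For $S_0\ge1$, define
\[
R=\bigl\{S\ge S_0,\ \ \|Hy\|\le S^\beta,\ \
q_\kappa(S)+2\le\mle_1/S\le q_\kappa(S)+3\bigr\}.
\]
This event has positive probability for every $\theta$. On $R$, coverage implies
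$2\le\theta_1/S\le2q_\kappa(S)+3$. So the conditional coverage is zero unless
$\theta_1\ge2S_0$, which we now assume. Coverage on $R$ also implies
$S\le\theta_1$, and hence
\[
S\ge\frac{\theta_1}{2q_\kappa(\theta_1)+3}
\qquad\text{and}\qquad\|\zeta+N\|\le\theta_1^{\beta-1}.
\]
By independence, (\ref{eq:S}) and (\ref{eq:ball}),
\[
P_\theta(R,\ \theta_1\in\CI)\lesssim
\theta_1^{-\beta d}(\log\theta_1)^{s/2}e^{-\|\zeta\|^2/4}.
\]

Fix $\kappa'\in(\kappa,\kappa^*)$ and let
$L=\{\omega(\|\zeta\|+1)\}^{1/\beta}\ge\theta_1$. If $\|N\|\le1$ and
$L\le S\le2L$, the first two conditions in $R$ hold and $0<\theta_1/S\le1$. The
third then has conditional probability at least
$\phi\{q_\kappa(2L)+3\}\gtrsim L^{-\kappa'}$, where $\phi$ is the standard normal
density. Hence $P_\theta(R)\gtrsim L^{-s-\kappa'}$. Since $\omega\le2\theta_1$,
and $e^{-\|\zeta\|^2/4}$ absorbs any power of $\|\zeta\|+1$,
\[
P_\theta(\theta_1\in\CI\mid R)\lesssim
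\theta_1^{-(\kappa^*-\kappa')/\beta}(\log\theta_1)^{s/2}.
\]
The supremum of the right side over $\theta_1\ge2S_0$ tends to zero as
$S_0\to\infty$. $\Box$\vspace{.1in}

\noindent\textbf{Proof of part (b).} Let $\kappa>0$, and suppose that $R$ is
negatively biased. We show that $\kappa\le\kappa^*$ by deriving an inequality for
the growth rate of the function $M$ of A1.

With $b=(W'W)^{-1}W'x$ and $\xi=(W'W)^{-1}W'e$, we have
\[
U=SZ(1,-b)+(0,\xi).
\]
Here $S,Z,b,\xi$ are independent, $b$ and $\xi$ are normal, and $(Z,\xi)$ is
independent of $A$. Products of two normal variables have exponential tails. So
there is $c>0$ such that
\begin{equation}\label{eq:exp}
P(S\le2L,\ \|U\|>uL)\lesssim e^{-cu}\qquad(L\ge1,\ u>0).
\end{equation}

Let $\rho$ be large and $\rho_0=\rho/\log^2\rho$. The widened interval always has
confidence at least $\gamma$, so Lemma~\ref{lem:flat} applies with
$B=\{S<\rho_0\}$. By (\ref{eq:exp}), the first term of its bound tends to zero as
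$\rho\to\infty$. Thus
\begin{equation}\label{eq:sum}
\frac\epsilon2M(\rho)\le o(1)+\sum_LF(L),
\end{equation}
where $L$ runs through $\rho_0,2\rho_0,4\rho_0,\ldots$, and
\[
F(L)=\int\pi_\rho(\theta)\,
P_\theta(R,\ \theta_1\notin\CI,\ L\le S<2L)\,d\theta.
\]

We bound $F(L)$ in two ways. Given $S$, the interval misses with probability at
most $e^{-q_\kappa(S)^2/2}\le S^{-\kappa}$. Dropping $R$ and using (\ref{eq:S}),
we get
\begin{equation}\label{eq:F1}
F(L)\lesssim\rho^{d+1}L^{-s-\kappa}.
\end{equation}

For the second bound, put $r=L\log^4L$ and
\[
R_L=R\cap\{L\le S<2L,\ \|\mle\|\le r,\ \|b\|\le\log L\}.
\]
Any contribution to $F(L)$ from outside $R_L$ has $\|\theta\|>r/2$, or
$\|U\|>r/2$, or $\|b\|>\log L$. For large $\rho$ we have $\rho\le2L\log^2L$. By
the decay of $\pi_\rho$, by (\ref{eq:exp}) and by the normality of $b$,
respectively, each of these parts is $\lesssim\rho^pe^{-c'\log^2L}$ for some
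$c'>0$. Each is therefore $O(1/L)$.

On $R_L$ we use (\ref{eq:fubini}). Under $c_f$, the coordinate $\theta_1$ is
$N(\mle_1,S^2)$, so its density outside $\CI$ is at most $L^{-1-\kappa}$. Since
$\pi_\rho(\theta)\le e^{-|\theta_1|/\rho}$, the contribution of $R_L$ is at most
$2\rho L^{-1-\kappa}\Lambda(R_L)$. To bound $\Lambda(R_L)$, note that for data in
$R_L$ and large $L$,
\[
E(\|U\|\mid A)\le2L(1+\log L)+E\|\xi\|\le r.
\]
The mean of $\|\theta\|$ under $c_f$ is then at most $2r$, and Jensen's
inequality gives $\int\pi_r(\theta)c_f(\theta;y)\,d\theta\ge e^{-2}$. By
(\ref{eq:fubini}) again, $\Lambda(R_L)\le e^2M(r)$. Therefore
\begin{equation}\label{eq:F2}
F(L)\lesssim\rho L^{-1-\kappa}M(L\log^4L)+1/L.
\end{equation}

Define $g$ by
\[
1+g=\limsup_{\rho\to\infty}\frac{\log M(\rho)}{\log\rho}.
\]
It is finite, because $0<M(1)\le M(\rho)\le C_p\rho^p$ for $\rho\ge1$. For any
$g'>g$ we have $M(L\log^4L)\lesssim L^{1+g'}$. The terms $1/L$ sum to $o(1)$, and
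all $o(1)$ terms can be absorbed because $M(\rho)\ge M(1)$. So
(\ref{eq:sum})--(\ref{eq:F2}) give, for large $\rho$,
\begin{equation}\label{eq:rec}
M(\rho)\lesssim\sum_L\min\bigl\{\rho^{d+1}L^{-s-\kappa},\
\rho L^{g'-\kappa}\bigr\}.
\end{equation}

If $g<\kappa$, choose $g'$ with $g<g'<\min(\kappa,g+\kappa)$. Summing the second
term gives $M(\rho)\lesssim\rho\,\rho_0^{g'-\kappa}$. Then $g\le g'-\kappa<g$,
which is impossible.

Hence $g'>g\ge\kappa$. The first term in (\ref{eq:rec}) now decreases
geometrically along the sequence of $L$, and the second increases geometrically.
They are equal at $L=\rho^{d/(s+g')}$, so the sum is
$\lesssim\rho^{1+d(g'-\kappa)/(s+g')}$. Letting $g'$ decrease to $g$, we obtain
$g(s+g)\le d(g-\kappa)$. That is,
\[
d\kappa\le g(d-s-g)\le\frac{(d-s)^2}{4},
\]
and so $\kappa\le\kappa^*$. $\Box$

\end{document}
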